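\documentclass[notitlepage]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\textbf{Q.E.D.}\par\medskip}

\begin{document}

\title{Aggregating Incomplete Rankings:\\ A Short Proof of Okumura's Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Finitely many individuals each submit a weak order on a prescribed subset of a
finite set of at least three alternatives. Okumura determined for which
collections of subsets these reports can be aggregated subject to each of four
combinations of Arrovian properties, where the pairwise properties apply to the
pairs that somebody evaluates. This note gives a short, self-contained proof of
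all four characterizations. Possibility follows by letting each pair be decided
by an evaluator who evaluates the most alternatives. Impossibility follows from
an elementary lemma on cycles, together with a dictatorship argument based on
one profile construction. The proof also shows that the weak Pareto criterion
can be deleted from the fourth characterization, which answers a question in
Okumura's preprint.

\section{Introduction}

A committee must often rank candidates although some of its members, for lack
of expertise or because of a conflict of interest, assess only some of them.
Ohbo et al.\ (2005) model this situation by fixing, for every individual, the
set of alternatives that the individual ranks. Okumura (2024, 2025) shows that
the possibility of Arrovian aggregation then depends on the cycles of a graph,
in which two alternatives are adjacent when somebody evaluates
both.\footnote{Theorem numbers, descriptions of proofs and the open question
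refer to the 2024 preprint. The text of the 2025 journal version has not been
consulted.}

His characterization has four parts. Transitive aggregation is compatible with
the Pareto criterion exactly when every cycle is evaluated in full by some
individual. This condition remains necessary and sufficient when independence
of irrelevant alternatives is added. Non-dictatorship can be added as well
exactly when, in addition, no cycle passes through all alternatives. Finally,
the second part is unchanged if the Pareto criterion is relaxed to the weak
Pareto criterion and non-constancy.

We prove the four parts by three short arguments, and use no outside result.

First, we order the individuals by the number of alternatives they evaluate,
largest first, and give each pair to its first evaluator. Under Okumura's
condition, all edges of a cycle then go to the same individual, so the
decisions are acyclic. This replaces his selection of a family of maximal
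cycles, the analysis of their overlaps, and the separate treatment of the
remaining pairs.

Second, if nobody evaluates a cycle in full, then the reports on its edges can
be chosen independently of one another. Hence, under independence of irrelevant
alternatives, so can the social comparisons, and non-constancy contradicts
transitivity at once. This replaces Okumura's two-stage proof that society is
always indifferent on such a cycle. It needs no Pareto property, and so it
settles the case of transitivity, independence and non-constancy alone, which
Okumura (2024) leaves open.

Third, for the part on non-dictatorship, Okumura quotes the extension of
Arrow's theorem due to Ohbo et al.\ (2005). We prove that result too, by moving
a single alternative in a given profile.

Three lines of earlier work are close to ours. First, the plan of appointing
local dictators, breaking their ties and taking a linear extension is
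Okumura's. Okumura (2026) obtains the local dictators more directly, from the
decomposition of the graph into biconnected components and the fact that any
two nodes of a component with at least three nodes lie on a common cycle. That
note does not revisit the impossibility parts. Our rule, a variant of the
familiar serial dictatorship, needs neither the decomposition nor that fact.
Second, our lemma on cycles extends the cyclic profiles of Ando et al.\ (2003)
and Okumura (2024) from unanimous to arbitrary reports. Ando et al.\ already
have the impossibility without a Pareto property in the special case of peer
rating. Assembling one profile from pairwise pieces of others is a standard
device for complete rankings; see Barber\`{a} (1980) and Mossel (2009). Third,
smallest decisive sets come from Arrow (1963). Our dictatorship argument merges
the steps known as field expansion and group contraction (Sen, 1986), much as
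Yu (2012) shows in one step that a pivotal voter for one pair dictates on an
adjacent pair. What we add is a form of the argument that handles ties and
incomplete rankings together.

\section{Model and technical results}

\subsection{Problems}

Fix a finite set $A$ of alternatives with $|A|\geq 3$ and a finite nonempty set
$V$ of individuals. Each $v\in V$ \textbf{evaluates} a given set
$A_v\subseteq A$ with $|A_v|\geq 2$, and is \textbf{complete} if $A_v=A$. For
distinct $a,b\in A$, put
\[
V(a,b)=\{v\in V \mid a,b\in A_v\}.
\]
The pair is \textbf{evaluated} if $V(a,b)\neq\emptyset$.

\subsection{Binary relations}

A \textbf{weak order} is a reflexive, complete and transitive relation, and a
\textbf{linear order} is a weak order without ties. A \textbf{profile}
$\R=(R_v)_{v\in V}$ consists of a weak order $R_v$ on $A_v$ for each $v$. Two
profiles \textbf{agree on} $\{a,b\}$ if each member of $V(a,b)$ compares $a$
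with $b$ in the same way in both.

\begin{remark}\label{r:ext}
If a set of arrows between alternatives has no directed cycle, then some linear
order on $A$ puts $a$ above $b$ whenever $a\to b$.
\end{remark}

Indeed, build the order from the top, each time taking an alternative that
receives no arrow from those still unplaced. If there were none, following
arrows backwards would produce a directed cycle.

\subsection{Aggregating ranking functions and properties}

An \textbf{aggregating ranking function} (\textbf{ARF}) $f$ assigns to every
profile $\R$ a reflexive and complete relation $f(\R)$ on $A$. We write this
relation as $\succsim_{\R}$ and its strict part as $\succ_{\R}$. In the
following properties, $(a,b)$ ranges over the evaluated
pairs.\footnote{This is how Okumura (2024) uses the properties, and the
restriction is necessary. On an unevaluated pair, \textbf{PC} would demand both
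strict comparisons. Also, if $A=\{a,b,c\}$ and the evaluable sets are $\{a,b\}$
and $\{b,c\}$, then \textbf{TV} and \textbf{PC} force the comparison of $a$
with $c$ to vary, so \textbf{IIA} cannot be imposed on that pair.}

\begin{description}
\item[TV] (transitive valuedness). Every $f(\R)$ is transitive.
\item[PC] (Pareto criterion). If all members of $V(a,b)$ strictly prefer $a$ to
$b$ at $\R$, then $a\succ_{\R}b$.
\item[wPC] (weak Pareto criterion). The same hypothesis implies
$a\succsim_{\R}b$.
\item[IIA] (independence of irrelevant alternatives). If $\R$ and $\R'$ agree
on $\{a,b\}$, then $f(\R)$ and $f(\R')$ compare $a$ with $b$ in the same way.
\item[NC] (non-constancy). The social comparison of $a$ with $b$ is not the
same at all profiles.
\item[ND] (non-dictatorship). There is no \textbf{dictator}, that is, no
complete individual whose strict preferences are always strict social
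preferences.
\end{description}

\begin{remark}\label{r:pc}
\textbf{PC} implies \textbf{wPC}. It also implies \textbf{NC}, because the
evaluators of a pair can be unanimous in either direction.
\end{remark}

\subsection{Graphs}

Let $G$ be the graph on $A$ whose edges $ab$ are the evaluated pairs. A
\textbf{cycle} is a list $C=(a_1,\dots,a_M)$ of $M\geq 3$ distinct alternatives
such that $a_ma_{m+1}$ is an edge for $m=1,\dots,M$, where $a_{M+1}=a_1$. It is
\textbf{Hamiltonian} if $M=|A|$. Individual $v$ \textbf{covers} $C$ if
$a_1,\dots,a_M\in A_v$.

\begin{lemma}\label{l:glue}
Suppose that nobody covers the cycle $C=(a_1,\dots,a_M)$. For any profiles
$\R^1,\dots,\R^M$, there is a profile $\R$ that agrees with $\R^m$ on
$\{a_m,a_{m+1}\}$ for every $m$.
\end{lemma}

\begin{pf}
We construct each $R_v$ separately. Rotating the indices if necessary, assume
$a_M\notin A_v$. Put $u(a_1)=0$ and, for $m=1,\dots,M-1$,
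\[
u(a_{m+1})=u(a_m)+
\begin{cases}
1 & \text{if $R^m_v$ ranks $a_{m+1}$ strictly above $a_m$,}\\
-1 & \text{if $R^m_v$ ranks $a_{m+1}$ strictly below $a_m$,}\\
0 & \text{otherwise.}
\end{cases}
\]
Put $u=0$ outside $C$, and let $R_v$ rank $A_v$ by the values of $u$, larger
being better. This gives the required comparison on every edge of $C$ that $v$
evaluates, because $v$ does not evaluate the closing edge $a_Ma_1$.
\end{pf}

\section{Results}

Okumura's two conditions read as follows.

\begin{condition}
Every cycle of $G$ is covered by some individual.
\end{condition}

\begin{condition}
No cycle of $G$ is Hamiltonian.
\end{condition}

One ARF serves for all the possibility statements. Number the individuals
$1,\dots,n$ so that
\[
|A_1|\geq |A_2|\geq\dots\geq |A_n|,
\]
and call $\min V(a,b)$ the \textbf{leader} of the edge $ab$.

\begin{lemma}\label{l:leader}
Under Condition 1, all edges of any given cycle have the same leader.
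\end{lemma}

\begin{pf}
Let $v$ be the smallest leader of an edge of the cycle $C$, say of the edge
$ab$. It suffices to show that $v$ covers $C$, since then no edge of $C$ has a
leader larger than $v$.

Suppose that a node $c$ of $C$ lies outside $A_v$. Walk along $C$ from $c$ in
each direction until first meeting $A_v$. The two stopping points are distinct,
because $C$ has at least two nodes in $A_v$. Any two elements of $A_v$ are
adjacent, so the stopping points can be joined by a path whose node set is
$A_v$. This path and the two walks form a cycle containing $A_v\cup\{c\}$. By
Condition 1, some $w$ covers it. Then $|A_w|>|A_v|$, so $w<v$. But
$w\in V(a,b)$, which contradicts $v=\min V(a,b)$.
\end{pf}

\begin{lemma}\label{l:rule}
Under Condition 1, some ARF satisfies \textbf{TV}, \textbf{PC} and
\textbf{IIA}.
\end{lemma}

\begin{pf}
Fix a linear order $T$ on $A$. Given $\R$, break the ties of each $R_v$ by $T$
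to obtain a linear order $L_v$ on $A_v$. Orient each edge as $a\to b$ if its
leader $v$ has $a$ above $b$ in $L_v$. By Lemma~\ref{l:leader}, a directed
cycle would follow a single linear order $L_v$, which is impossible. Let
$f(\R)$ be a linear order given by Remark~\ref{r:ext}. Then \textbf{TV} holds.
On each edge, $f(\R)$ follows the leader's strict preference, or follows $T$ if
the leader is indifferent. The leader does not depend on $\R$, so \textbf{PC}
and \textbf{IIA} hold.
\end{pf}

\subsubsection*{Example 1}

Let $A=\{a,b,c,d\}$, $A_1=\{a,b,c\}$, $A_2=\{a,b\}$ and $A_3=\{c,d\}$.
Individual 1 leads the three edges of the triangle, and individual 3 leads
$cd$. Suppose that the reports, best first, are
\[
R_1: b,c,a,\qquad R_2: a,b,\qquad R_3: d,c.
\]
The arrows are $b\to c$, $b\to a$, $c\to a$ and $d\to c$, and one extension is
$b,d,c,a$. The ordering by size matters: giving $ab$ to individual 2 would
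create the cycle $a\to b\to c\to a$.

\medskip

We can now prove the first two parts of the characterization.

\begin{theorem}\label{t:1}
Condition 1 is necessary and sufficient for the existence of an ARF with
\textbf{TV} and \textbf{PC}.
\end{theorem}

\begin{pf}
Lemma~\ref{l:rule} gives sufficiency. For necessity, suppose that nobody covers
the cycle $(a_1,\dots,a_M)$. For each $m$, let $\R^m$ be a profile at which all
members of $V(a_m,a_{m+1})$ strictly prefer $a_m$ to $a_{m+1}$. At the profile
$\R$ given by Lemma~\ref{l:glue}, \textbf{PC} yields
$a_1\succ_{\R}a_2\succ_{\R}\dots\succ_{\R}a_M\succ_{\R}a_1$, contrary to
\textbf{TV}.
\end{pf}

\begin{theorem}\label{t:2}
Condition 1 is necessary and sufficient for the existence of an ARF with
\textbf{TV}, \textbf{PC} and \textbf{IIA}.
\end{theorem}

\begin{pf}
Lemma~\ref{l:rule} gives sufficiency, and Theorem~\ref{t:1} gives necessity.
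\end{pf}

We turn to \textbf{ND}. The next lemma contains the theorem of Ohbo et al.\
(2005), who assume that some individual is complete.

\begin{lemma}\label{l:dict}
If every pair is evaluated, then every ARF $f$ with \textbf{TV}, \textbf{PC}
and \textbf{IIA} has a dictator.
\end{lemma}

\begin{pf}
For distinct $a,b$, call $S\subseteq V$ \textbf{decisive for} $(a,b)$ if
$a\succ_{\R}b$ whenever all members of $S\cap V(a,b)$ strictly prefer $a$ to
$b$ at $\R$. By \textbf{PC}, $V$ is decisive for every pair. Moreover,
\begin{equation}\label{e:meet}
\text{a set that is decisive for $(a,b)$ contains a member of $V(a,b)$,}
\end{equation}
since otherwise $a\succ_{\R}b$ at all profiles, contrary to \textbf{PC} for
$(b,a)$. Fix a smallest set $S$ that is decisive for at least one pair. By
(\ref{e:meet}), we can fix $k\in S$.

\begin{claim}\label{c:step}
If $S$ is decisive for $(a,b)$ and $c\notin\{a,b\}$, then $\{k\}$ is decisive
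for $(a,c)$ and for $(c,b)$.
\end{claim}

\begin{pf}
Take any profile $\R$ such that $k$ strictly prefers $a$ to $c$ if
$k\in V(a,c)$. We show $a\succ_{\R}c$. By minimality, $S\setminus\{k\}$ is not
decisive for $(c,b)$. So there is a profile $\R'$ with $b\succsim_{\R'}c$ at
which all members of $(S\setminus\{k\})\cap V(b,c)$ strictly prefer $c$ to $b$.
Obtain $\R''$ from $\R$ by moving only $b$, as follows, for each $v$ who
evaluates $b$.
\begin{description}
\item[(i)] If $v\in S\setminus\{k\}$ or $c\notin A_v$, put $b$ strictly last.
\item[(ii)] Otherwise, put $b$ immediately above, inside, or immediately below
the indifference class of $c$, so that $b$ and $c$ compare as in $R'_v$.
\end{description}
Then $\R''$ agrees with $\R$ on $\{a,c\}$ and with $\R'$ on $\{b,c\}$. Also,
every $v\in S\cap V(a,b)$ strictly prefers $a$ to $b$ at $\R''$. This is clear
in case (i). In case (ii), $v=k\in V(a,c)$, so $a$ is strictly above $c$ and
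hence strictly above $b$. The decisiveness of $S$ and \textbf{IIA} now give
\[
a\succ_{\R''}b\succsim_{\R''}c.
\]
Thus $a\succ_{\R''}c$ by \textbf{TV}, and $a\succ_{\R}c$ by \textbf{IIA}.

The assertion for $(c,b)$ is the mirror image. Formally, let $g$ be the ARF
that reverses all reports, applies $f$, and reverses the result. It satisfies
the same three properties, and a set is decisive for $(x,y)$ under $g$ exactly
when it is decisive for $(y,x)$ under $f$. The first assertion, applied to $g$
and $(b,a)$, makes $\{k\}$ decisive for $(b,c)$ under $g$, and so for $(c,b)$
under $f$.
\end{pf}

Whenever $\{k\}$ is decisive for a pair, so is $S$. Hence Claim~\ref{c:step}
can be applied repeatedly. Starting from a pair $(a,b)$ for which $S$ is
decisive, and any third alternative $c$, it makes $\{k\}$ decisive in turn for
\[
(a,c),\ (b,c),\ (b,a),\ (c,a),\ (c,b),\ (a,b).
\]
Any remaining pair $(c,d)$ is disjoint from $\{a,b\}$ and is reached in one
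step from $(c,b)$. So $\{k\}$ is decisive for all pairs. By (\ref{e:meet}), $k$
is complete, and is therefore a dictator.
\end{pf}

\begin{theorem}\label{t:3}
Conditions 1 and 2 together are necessary and sufficient for the existence of
an ARF with \textbf{TV}, \textbf{PC}, \textbf{IIA} and \textbf{ND}.
\end{theorem}

\begin{pf}
Assume both conditions. Since $|A|\geq 3$, a complete individual would give $G$
a Hamiltonian cycle. So nobody is complete, and the ARF of Lemma~\ref{l:rule}
satisfies \textbf{ND}.

Conversely, suppose that an ARF has the four properties. Condition 1 holds by
Theorem~\ref{t:1}. A Hamiltonian cycle would therefore be covered by some
individual. Then every pair would be evaluated, and Lemma~\ref{l:dict} would
give a dictator. Thus Condition 2 holds.
\end{pf}

Finally, we consider \textbf{NC}. The second sentence of the next theorem is
Okumura's Theorem 4. The first answers the question that he raises after it.

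\begin{theorem}\label{t:4}
Condition 1 is necessary and sufficient for the existence of an ARF with
\textbf{TV}, \textbf{NC} and \textbf{IIA}. The same is true if \textbf{wPC} is
required in addition.
\end{theorem}

\begin{pf}
Lemma~\ref{l:rule} and Remark~\ref{r:pc} give sufficiency in both statements.
For necessity, let $f$ satisfy \textbf{NC} and \textbf{IIA}, and suppose that
nobody covers the cycle $(a_1,\dots,a_M)$. By \textbf{NC}, society is not
always indifferent between $a_1$ and $a_2$. Relabelling the cycle in the
opposite direction if necessary, we have $a_1\succ_{\R^1}a_2$ for some $\R^1$.
For $m=2,\dots,M$, \textbf{NC} also says that $a_{m+1}$ is not always strictly
above $a_m$, so $a_m\succsim_{\R^m}a_{m+1}$ for some $\R^m$. At the profile
$\R$ given by Lemma~\ref{l:glue}, \textbf{IIA} yields
\[
a_1\succ_{\R}a_2\succsim_{\R}\dots\succsim_{\R}a_M\succsim_{\R}a_1.
\]
Hence $f$ violates \textbf{TV}.
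\end{pf}

\section{Concluding Remarks}

Lemmas~\ref{l:glue} and \ref{l:leader} explain why the same condition appears
in Theorems~\ref{t:1}, \ref{t:2} and \ref{t:4}. If some cycle is uncovered,
individual transitivity places no restriction on the reports along its edges.
If every cycle is covered, a single ordering of the individuals puts each cycle
in the hands of one of them. Neither fact involves a Pareto property.

The Pareto criterion does matter in Theorem~\ref{t:3}, where it cannot be
replaced by \textbf{NC} alone. If some individual is complete, then Condition 2
fails, yet reversing that individual's ranking defines an ARF with \textbf{TV},
\textbf{NC}, \textbf{IIA} and \textbf{ND}.

\section*{References}

\begin{description}
\item Ando, K., Ohara, A., Yamamoto, Y. 2003. Impossibility theorems on mutual
evaluation (in Japanese). Journal of the Operations Research Society of Japan
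46, 523--532.

\item Arrow, K.J. 1963. Social Choice and Individual Values, 2nd edition.
Wiley, New York.

\item Barber\`{a}, S. 1980. Pivotal voters: A new proof of Arrow's theorem.
Economics Letters 6, 13--16.

\item Mossel, E. 2009. Arrow's impossibility theorem without unanimity.
arXiv:0901.4727.

\item Ohbo, K., Tsurutani, M., Umezawa, M., Yamamoto, Y. 2005. Social welfare
function for restricted individual preference domain. Pacific Journal of
Optimization 1(2), 315--325.

\item Okumura, Y. 2024. Aggregating incomplete rankings. arXiv:2402.16309.

\item Okumura, Y. 2025. Aggregating incomplete rankings. Mathematical Social
Sciences 136, 102423.

\item Okumura, Y. 2026. Testing a graph-theoretic condition for aggregating
incomplete rankings: A technical note. arXiv:2605.20679.

\item Sen, A.K. 1986. Social choice theory. In: Arrow, K.J., Intriligator, M.D.
(eds.), Handbook of Mathematical Economics, vol.\ III. North-Holland,
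Amsterdam, 1073--1181.

\item Yu, N.N. 2012. A one-shot proof of Arrow's impossibility theorem.
Economic Theory 50, 523--525.
\end{description}

\end{document}
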